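\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\oU}{\overline{U}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\lp}{\underline{p}}
\newcommand{\lv}{\underline{v}}
\newcommand{\lx}{\underline{\xi}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{One Point Instead of a Grid:\\ Fair Ranking Guarantees via Complex Group Proportions}
\author{Claude}
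\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the stability, unfairness, deployment and utility guarantees of Taturyan, Laclau and Cl\'emen\c{c}on for category-aware fair ranking. Their constraints average a squared affine function over a law of group proportions, or over a random grid of $N$ proportions. Such an average is the squared modulus of the function at one complex point, the mean plus $\ii$ times the standard deviation. Once the two points are shown to be close, each guarantee follows in a few lines. The only result we quote is Hoeffding's inequality. The assumptions are unchanged, no constant is larger, and the grid error in the unfairness and deployment bounds drops from $N^{-3/4}$ to $N^{-3/2}$.
\end{abstract}

\section{INTRODUCTION}

A recommender system can serve two groups of users equally well on average and still serve them unequally within every category of items. A job platform may, for instance, be better at finding managerial offers for men and administrative offers for women. The quality of service in each category then depends on who happens to use the platform.

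\citet{ranking2026} turn this dependence into a constraint. Among the mixtures of given ranking policies, they select the most useful one whose utility in each category stays near a target as the group proportion varies. The policies are learned from one sample, their utilities are estimated on a second, and the proportion ranges over a random grid. The main theorem of that paper gives four finite-sample guarantees for the selected mixture. Its proof consists of nine statements, together with a lemma on stratified sampling from an earlier paper. Much of it goes into expanding squares and bounding the cross terms after averaging over the grid.

We avoid these averages. Utility is affine in the group proportion, so it can be evaluated at a complex proportion. The population constraint then says that its value at one point $\zeta$ lies in a disc. The empirical constraint says that its estimated value at a second point $\hat\zeta$ lies in the same disc. Estimation errors are displacements in the plane, and the triangle inequality adds them.

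\paragraph{Contributions}
First, we reduce each constraint to a single evaluation, and bound $|\hat\zeta-\zeta|$ by factoring a quadratic (Section~\ref{sec:method}). Second, we derive the whole of Theorem~1 of \citet{ranking2026}, in its formal version with explicit constants (Section~\ref{sec:guarantees}). Stability, unfairness and deployment are read off one complex number, and utility follows by testing one explicit mixture. We need no union bound over the whole grid, and no family of tightened programs or value function. Finally, the same argument improves the dependence on $N$.

\paragraph{Related Works}
Exposure constraints on randomized rankings were developed by \citet{singh2018}, and category-aware criteria by \citet{wang2024} and \citet{kheya2025}. The nearest work is the proof in Appendix~C of \citet{ranking2026}, which adapts the analysis of classification in \citet{stable2026}. We know of no other proof. We keep its model, its separation of three sources of error, its estimate for the learned policies, and its use of Hoeffding's inequality on the users. We also keep the step of mixing the optimum with a strictly feasible point, which appears there inside a lemma on the value function. That step is classical \citep{robinson1975}; see \citet{oliveira2017} for the role of strict feasibility in programs with sampled constraints.

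Our other ingredients also have precedents. Proposition~\ref{prop:point} is the bias--variance decomposition, which \citet{ranking2026} use for the population constraint. We write it as a modulus and apply it to the grid as well. \citet{mccullagh1996} simplified the study of the Cauchy family by combining location and scale into one complex parameter. The quantity $|\hat\zeta-\zeta|$ is the one-dimensional case of the distance of \citet{gelbrich1990}, whose concentration for i.i.d.\ samples is studied by \citet{nguyen2021}. The rate $N^{-3/2}$ for stratified sampling goes back to \citet{haber1966}.

\paragraph{Notation}
We write $[L]=\{1,\dots,L\}$, and $\Delta_L$ is the set of probability vectors indexed by $[L]$. The imaginary unit is $\ii$. A real affine function $f(\xi)=b+c\xi$ is extended to complex arguments by the same formula.

\section{BACKGROUND AND PRELIMINARIES}
\label{sec:prelim}

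This section recalls the model and the assumptions of \citet{ranking2026}.

\subsection{Users, policies, utility}

The catalogue $\cI_0=[m]$ is partitioned into categories $\cI_1,\dots,\cI_A$. A user $Z=(X,G,Y)\sim\cD$ has features $X$, a group $G\in\{0,1\}$ and a relevance vector $Y\in\{0,1\}^m$. The proportions $p_g=\mathbb{P}(G=g)$ are known.

A policy $P$ assigns to each $x$ a law $P(\cdot\mid x)$ on rankings $\pi$, where $\pi(r)$ is the item in position $r$. Positions carry weights $v_1\ge\dots\ge v_m\ge0$ that sum to one. For $z=(x,g,y)$ and $0\le a\le A$, the exposure of item $j$, the ideal utility and the normalized utility are
\[
\rho_j(P;x)=\sum_\pi P(\pi\mid x)\,v_{\pi^{-1}(j)},\qquad
V(z)=\sum_{r\le\|y\|_1}v_r,\qquad
\oU_a(P;z)=\frac{1}{V(z)}\sum_{j\in\cI_a}\rho_j(P;x)\,y_j .
\]

\begin{assumption}[Positive ideal utility]\label{ass:v}
Almost surely, $V(Z)\ge\lv>0$.
\end{assumption}

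No ranking gives the relevant items a total weight above $V(z)$, so $0\le\oU_a\le1$. The expected utility is $\cU(P)=\E[\oU_0(P;Z)]$. When $P$ depends on data, such expectations are taken over a fresh user only.

\subsection{Perturbations and rates}

\begin{assumption}[Bounded proportions]\label{ass:p}
We have $\min(p_0,p_1)\ge\lp>0$, and the perturbation law $\Xi$ is uniform on $[\lx,1-\lx]$, where $0<\lx<1/2$.
\end{assumption}

The weights $w_\xi(1)=\xi/p_1$ and $w_\xi(0)=(1-\xi)/p_0$ move the share of group $1$ to $\xi$. The resulting utility rate is
\[
\Phi_a(P;\xi)=\E[w_\xi(G)\oU_a(P;Z)]
=\xi\,\E[\oU_a(P;Z)\mid G=1]+(1-\xi)\,\E[\oU_a(P;Z)\mid G=0].
\]
It is affine in $\xi$, and its slope $\gamma_a(P)$ is the gap between the groups. The constrained indices are $\cA=\{0\}$ for utility parity and $\cA=[A]$ for conditional utility parity. Each $a\in\cA$ has a target $t_a\in[0,1]$ and a budget $\delta_a>0$, and we set
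\[
\cC^a_\Xi(P;t_a)=\E_{\xi\sim\Xi}\big[(\Phi_a(P;\xi)-t_a)^2\big].
\]
The definitions give, for every policy $P$ and every $\xi\in[0,1]$,
\begin{equation}\label{eq:ranges}
0\le w_\xi\le1/\lp,\qquad |\Phi_a(P;\xi)-t_a|\le1,\qquad|\gamma_a(P)|\le1 .
\end{equation}

\subsection{Problem formulation}

For policies $P_1,\dots,P_L$ and $\alpha\in\Delta_L$, let $P^\alpha=\sum_\ell\alpha_\ell P_\ell$. The population problem is
\begin{equation}\label{eq:pop}\tag{$\mathcal{P}$}
\max_{\alpha\in\Delta_L}\big\{\cU(P^\alpha):\ \cC^a_\Xi(P^\alpha;t_a)\le\delta_a\ \text{ for all }a\in\cA\big\}.
\end{equation}

\begin{assumption}[Strict feasibility]\label{ass:slater}
Some $\alpha^0\in\Delta_L$ has margin $\epsilon_0=\min_{a\in\cA}\{\delta_a-\cC^a_\Xi(P^{\alpha^0};t_a)\}>0$.
\end{assumption}

By compactness, \eqref{eq:pop} then has a solution $\alpha^\star$. The empirical problem uses three independent samples:
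\begin{itemize}
\item A training sample $\cD^{n'}$ produces policies $\hat P_1,\dots,\hat P_L$, with mixtures $\hat P^\alpha$.
\item A sample $\cD^n$ of $n$ i.i.d.\ users gives the empirical means $\hat\cU(P)$ of $\oU_0(P;Z)$ and $\hat\Phi_a(P;\xi)$ of $w_\xi(G)\oU_a(P;Z)$.
\item The stratified grid $\Xi^N$ consists of independent points $\xi_1\le\dots\le\xi_N$. Here $\xi_k$ is uniform on $J_k$, the $k$-th of $N$ equal subintervals of $[\lx,1-\lx]$.
\end{itemize}
The empirical problem is the second-order cone program
\begin{equation}\label{eq:emp}\tag{$\hat{\mathcal{P}}$}
\max_{\alpha\in\Delta_L}\Big\{\hat\cU(\hat P^\alpha):\ \frac1N\sum_{k=1}^N\big(\hat\Phi_a(\hat P^\alpha;\xi_k)-t_a\big)^2\le\delta_a\ \text{ for all }a\in\cA\Big\}.
\end{equation}
Exposure is linear in the policy, hence so are $\oU_a$, $\cU$, $\hat\cU$, $\Phi_a$ and $\hat\Phi_a$. Like $\Phi_a$, the estimate $\hat\Phi_a$ is affine in $\xi$.

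\begin{assumption}[Exposure rates]\label{ass:expo}
For a given $\eta_0\in(0,1)$, with probability at least $1-\eta_0$ over $\cD^{n'}$, we have $\E\|\rho(\hat P_\ell;X)-\rho(P_\ell;X)\|_1\le\delta_{n'}$ for all $\ell\in[L]$.
\end{assumption}

\section{METHODOLOGY: COMPLEX GROUP PROPORTIONS}
\label{sec:method}

We replace the law $\Xi$ and the grid $\Xi^N$ by one point each. The two statements of this section involve neither users nor policies. They are proved in Appendix~\ref{app:method}.

\subsection{Constraints as discs}

\begin{definition}[Complex proportions]
Let $\mu$ and $\sigma>0$ be the mean and standard deviation of $\Xi$. Let $\hat\mu=\frac1N\sum_k\xi_k$ and $\hat\sigma=(\frac1N\sum_k(\xi_k-\hat\mu)^2)^{1/2}$ be those of the grid. We set
\[
\zeta=\mu+\ii\sigma,\qquad\hat\zeta=\hat\mu+\ii\hat\sigma .
\]
\end{definition}

\begin{proposition}[One-point evaluation]\label{prop:point}
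Every real affine function $f$ satisfies
\[
|f(\zeta)|^2=\E_\Xi[f(\xi)^2],\qquad
|f(\hat\zeta)|^2=\frac1N\sum_{k=1}^Nf(\xi_k)^2\le\max\{f(\xi_1)^2,f(\xi_N)^2\}.
\]
\end{proposition}

The constraints of \eqref{eq:pop} and \eqref{eq:emp} therefore read, respectively,
\begin{equation}\label{eq:discs}
|\Phi_a(P^\alpha;\zeta)-t_a|\le\sqrt{\delta_a}
\qquad\text{and}\qquad
|\hat\Phi_a(\hat P^\alpha;\hat\zeta)-t_a|\le\sqrt{\delta_a}.
\end{equation}

\subsection{Distance between the two proportions}

The grid enters \eqref{eq:discs} only through $\hat\zeta$. One bound thus controls its effect on all policies, categories and targets.

\begin{lemma}[Grid rate]\label{lem:grid}
For $\eta_1\in(0,1)$, with probability at least $1-\eta_1$,
\[
|\hat\zeta-\zeta|\le\frac{\delta_N}{2},\qquad\text{where}\quad
\delta_N=\frac{4(1-2\lx)}{N^{3/2}}\sqrt{\log(4/\eta_1)} .
\]
\end{lemma}

\section{THEORETICAL GUARANTEES}
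\label{sec:guarantees}

Fix $\eta_1,\eta_2,\eta_3\in(0,1)$. The grid contributes the error $\delta_N$ of Lemma~\ref{lem:grid}. The users and the learned policies contribute
\[
\delta_n=\frac1{\lp}\sqrt{\frac{\log(2|\cA|L\min\{N,2\}/\eta_2)}{2n}},\qquad
\delta_n(\cU)=\sqrt{\frac{\log(2L/\eta_3)}{2n}},\qquad
\delta'_{n'}=\frac{\delta_{n'}}{\lp\,\lv}.
\]
We combine them into
\[
R_a=\sqrt{\delta_a}+\delta_n+\min\big\{\delta_N/2,\sqrt{\delta_N}\big\},\qquad
\kappa=2\max_{a\in\cA}\sqrt{\delta_a}\,(\delta_n+\delta'_{n'})+\delta_N .
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:v} and~\ref{ass:p} hold. Given $\cD^{n'}$, with probability at least $1-\eta_1-\eta_2$, the following bounds hold for all $\hat\alpha$ feasible for \eqref{eq:emp} and all $a\in\cA$.
\begin{enumerate}
\item \emph{Stability.} $\cC^a_\Xi(\hat P^{\hat\alpha};t_a)\le(\sqrt{\delta_a}+\delta_n)^2+\delta_N$.
\item \emph{Unfairness.} $|\gamma_a(\hat P^{\hat\alpha})|\le R_a/\sigma$.
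\item \emph{Uniform deployment.} $|\Phi_a(\hat P^{\hat\alpha};\xi')-t_a|\le R_a\sqrt{1+(\xi'-\mu)^2/\sigma^2}$ for all $\xi'\in[0,1]$.
\end{enumerate}
Suppose also that Assumptions~\ref{ass:slater} and~\ref{ass:expo} hold and that $\kappa\le\epsilon_0$. Put $C_0=(\cU(P^{\alpha^\star})-\cU(P^{\alpha^0}))/\epsilon_0\in[0,1/\epsilon_0]$. With probability at least $1-\eta_0-\eta_1-\eta_2-\eta_3$, problem \eqref{eq:emp} is feasible and each of its solutions $\hat\alpha$ obeys the following bound.
\begin{enumerate}\setcounter{enumi}{3}
\item \emph{Utility.} $\cU(P^{\alpha^\star})-\cU(\hat P^{\hat\alpha})\le C_0\kappa+2\delta_n(\cU)+\delta_{n'}/\lv$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:guarantees}. The first three statements bound the modulus, the imaginary part and the real projections of the single number $\Phi_a(\hat P^{\hat\alpha};\zeta)-t_a$.

\begin{remark}[Comparison with the original statement]
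The formal version of the theorem in \citet[Appendix~C.4]{ranking2026} has the same condition $\kappa\le\epsilon_0$ and the same $C_0$. It follows from Theorem~\ref{thm:main} by four replacements, none of which decreases a bound or $\kappa$:
\begin{itemize}
\item in $\delta_n$, replace $\min\{N,2\}$ by $N$;
\item in $\delta_N$, replace the leading factor $4$ by $\sqrt2\,(4-2\lx)$, which exceeds $3\sqrt2>4$;
\item in $R_a$, replace the minimum by $\sqrt{\delta_N}$;
\item in statement 3, replace the square root by $1+|\xi'-\mu|/\sigma$.
\end{itemize}
The second increase is strict, so $\eta_1$ can be lowered slightly to make the probability bounds strict, as they are in the original. The third accounts for the rate $N^{-3/4}$ in the original statements 2 and 3. Here the grid error is of order $N^{-3/2}$ in all four statements.
\end{remark}

\begin{remark}[On the choice of the grid]
The proof uses the law of the grid only through Lemma~\ref{lem:grid}. The deterministic grid $\{\mu-\sigma,\mu+\sigma\}$, which is the two-point Gauss--Legendre rule, has $\hat\zeta=\zeta$. With this grid, Theorem~\ref{thm:main} holds with $\delta_N=\eta_1=0$.
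\end{remark}

\section{CONCLUSION}

Evaluating utility at a complex group proportion turns each stability constraint into membership of a disc. The guarantees of \citet{ranking2026} then reduce to bounding three displacements in the plane, one for each sample. This shortens the proof, sharpens the grid error, and shows that two well-placed grid points remove that error. The reduction to one complex number relies on the sensitive attribute being binary, as it is in the original theorem.

\clearpage
\appendix
\begin{center}\Large\bfseries Supplementary Material\end{center}

\section*{Organization}

Appendix~\ref{app:method} proves Proposition~\ref{prop:point} and Lemma~\ref{lem:grid}, and Appendix~\ref{app:guarantees} proves Theorem~\ref{thm:main}. Both use Hoeffding's inequality in the following form \citep[Theorem~2]{hoeffding1963}. If $W_1,\dots,W_r$ are independent and $W_k$ lies in a fixed interval of length $c_k$, then for each level $\eta\in(0,1)$, with probability at least $1-\eta$,
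\begin{equation}\label{eq:hoeffding}
\Big|\sum_k(W_k-\E W_k)\Big|\le\Big(\frac12\log(2/\eta)\sum_kc_k^2\Big)^{1/2}.
\end{equation}

\section{Proofs for Section~\ref{sec:method}}
\label{app:method}

\begin{proof}[Proof of Proposition~\ref{prop:point}]
If $f$ has slope $c$, then $f(\zeta)=f(\mu)+\ii c\sigma$. Hence $|f(\zeta)|^2=f(\mu)^2+c^2\sigma^2$, which is the squared mean plus the variance of $f$ under $\Xi$. The same computation applies to the empirical law of the grid. The inequality holds because $f^2$ is convex and $\xi_1\le\xi_k\le\xi_N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
Let $q(\xi)=(\xi-\zeta)^2$. Its average over the grid factors as
\[
Q=\frac1N\sum_kq(\xi_k)=(\hat\mu-\zeta)^2+\hat\sigma^2=(\hat\zeta-\zeta)(\hat\mu-\ii\hat\sigma-\zeta).
\]
The last factor has imaginary part $-(\hat\sigma+\sigma)$, so $|\hat\zeta-\zeta|\le|Q|/\sigma$.

Let $h$ be either $\re q=(\xi-\mu)^2-\sigma^2$ or $\im q=-2\sigma(\xi-\mu)$. In both cases $\E_\Xi[h]=0$ and $\E_\Xi[(h')^2]=4\sigma^2$. Put $d=1-2\lx$. By Cauchy--Schwarz, the lengths $c_k$ of the intervals $h(J_k)$ satisfy
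\[
\sum_kc_k^2\le\sum_k\Big(\int_{J_k}|h'|\Big)^2\le\frac dN\sum_k\int_{J_k}(h')^2=\frac{4\sigma^2d^2}{N}.
\]
Moreover $\sum_k\E[h(\xi_k)]=N\,\E_\Xi[h]=0$. Apply \eqref{eq:hoeffding} at level $\eta_1/2$ to each choice of $h$. With probability at least $1-\eta_1$, both $|\re Q|$ and $|\im Q|$ are at most $\sigma dN^{-3/2}\sqrt{2\log(4/\eta_1)}$, and then $|Q|\le\sigma\delta_N/2$.
\end{proof}

\section{Proofs for Section~\ref{sec:guarantees}}
\label{app:guarantees}

\subsection{Error rates by source}

Each bound below holds, on its event, for all $a\in\cA$ and $\alpha\in\Delta_L$ at once. It therefore applies to mixtures chosen from the data.

\paragraph{Grid.}
Let $P$ be any policy and $f=\Phi_a(P;\cdot)-t_a$. By \eqref{eq:ranges} and Proposition~\ref{prop:point}, the slope of $f$ and the numbers $f(\zeta)$ and $f(\hat\zeta)$ have modulus at most one. On the event of Lemma~\ref{lem:grid}, it follows that
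\begin{equation}\label{eq:grid}
|f(\zeta)-f(\hat\zeta)|\le\delta_N/2,\qquad
\big|\,|f(\zeta)|^2-|f(\hat\zeta)|^2\big|\le\delta_N .
\end{equation}

\paragraph{Users.}
Condition on $\cD^{n'}$ and $\Xi^N$. With probabilities at least $1-\eta_2$ and $1-\eta_3$, respectively,
\begin{equation}\label{eq:users}
|\hat\Phi_a(\hat P^\alpha;\hat\zeta)-\Phi_a(\hat P^\alpha;\hat\zeta)|\le\delta_n,\qquad
|\hat\cU(\hat P^\alpha)-\cU(\hat P^\alpha)|\le\delta_n(\cU).
\end{equation}
Indeed, by linearity it suffices to treat the $L$ policies $\hat P_\ell$. By Proposition~\ref{prop:point}, it suffices to prove the first bound at $\xi_1$ and $\xi_N$ in place of $\hat\zeta$. This leaves $|\cA|L\min\{N,2\}$ means of $n$ independent variables in $[0,1/\lp]$ for the first bound, and $L$ means of $n$ independent variables in $[0,1]$ for the second. Both follow from \eqref{eq:hoeffding} and a union bound.

\paragraph{Policies.}
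On the event of Assumption~\ref{ass:expo}, for $0\le a\le A$,
\[
\E\big|\oU_a(\hat P^\alpha;Z)-\oU_a(P^\alpha;Z)\big|
\le\frac1{\lv}\sum_\ell\alpha_\ell\,\E\|\rho(\hat P_\ell;X)-\rho(P_\ell;X)\|_1\le\frac{\delta_{n'}}{\lv}.
\]
Since $0\le w_\xi\le1/\lp$, the rates of $\hat P^\alpha$ and $P^\alpha$ differ by at most $\delta'_{n'}$ on $[0,1]$. Proposition~\ref{prop:point} and the case $a=0$ of the last display give, respectively,
\begin{equation}\label{eq:policies}
|\Phi_a(\hat P^\alpha;\hat\zeta)-\Phi_a(P^\alpha;\hat\zeta)|\le\delta'_{n'},\qquad
|\cU(\hat P^\alpha)-\cU(P^\alpha)|\le\delta_{n'}/\lv .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Stability, unfairness, deployment.}
Work on the event where \eqref{eq:grid} and the first bound of \eqref{eq:users} hold. Given $\cD^{n'}$, it has probability at least $1-\eta_1-\eta_2$. Let $\hat\alpha$ be feasible for \eqref{eq:emp} and put $f=\Phi_a(\hat P^{\hat\alpha};\cdot)-t_a$. By \eqref{eq:discs} and \eqref{eq:users}, $|f(\hat\zeta)|\le\sqrt{\delta_a}+\delta_n$. Then \eqref{eq:grid} gives
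\[
|f(\zeta)|^2\le(\sqrt{\delta_a}+\delta_n)^2+\delta_N
\qquad\text{and}\qquad
|f(\zeta)|\le\sqrt{\delta_a}+\delta_n+\delta_N/2 .
\]
The first inequality is statement 1, and together they give $|f(\zeta)|\le R_a$. Statements 2 and 3 follow, the latter by Cauchy--Schwarz in $\mathbb{R}^2$, from
\[
\gamma_a(\hat P^{\hat\alpha})=\frac{\im f(\zeta)}{\sigma},\qquad
f(\xi')=\re f(\zeta)+\frac{\xi'-\mu}{\sigma}\,\im f(\zeta).
\]

\paragraph{Utility.}
Work on the event where \eqref{eq:grid}--\eqref{eq:policies} all hold, which has probability at least $1-\eta_0-\eta_1-\eta_2-\eta_3$. Put
\[
\lambda=\kappa/\epsilon_0\in[0,1],\qquad
\alpha=(1-\lambda)\alpha^\star+\lambda\alpha^0,\qquad
f=\Phi_a(P^\alpha;\cdot)-t_a .
\]
By convexity of the squared modulus, $|f(\zeta)|^2\le(1-\lambda)\delta_a+\lambda(\delta_a-\epsilon_0)=\delta_a-\kappa$. Using \eqref{eq:grid} and the definition of $\kappa$,
\[
2\sqrt{\delta_a}\,|f(\hat\zeta)|\le\delta_a+|f(\hat\zeta)|^2\le2\delta_a-\kappa+\delta_N
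\le2\sqrt{\delta_a}\,\big(\sqrt{\delta_a}-\delta_n-\delta'_{n'}\big).
\]
By \eqref{eq:users} and \eqref{eq:policies}, for every $a\in\cA$,
\[
|\hat\Phi_a(\hat P^\alpha;\hat\zeta)-t_a|\le|f(\hat\zeta)|+\delta_n+\delta'_{n'}\le\sqrt{\delta_a}.
\]
So $\alpha$ is feasible for \eqref{eq:emp}, which has a solution by compactness. Any solution $\hat\alpha$ has $\hat\cU(\hat P^{\hat\alpha})\ge\hat\cU(\hat P^\alpha)$. The second bounds of \eqref{eq:users} and \eqref{eq:policies} then yield
\[
\cU(\hat P^{\hat\alpha})\ge\cU(\hat P^\alpha)-2\delta_n(\cU)\ge\cU(P^\alpha)-2\delta_n(\cU)-\delta_{n'}/\lv .
\]
By linearity, $\cU(P^\alpha)=\cU(P^{\alpha^\star})-C_0\kappa$, which gives statement 4. \qed

\end{document}
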